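# Full-Rank Gaussian Variational Inference with Fixed Draws Needs Order $d^{3/2}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian variational inference in which the expectation in the objective is replaced by an average over $N$ fixed draws. For a full-rank covariance in dimension $d$, order $d$ draws were known to be necessary, while the standard sufficient conditions ask for order $d^2$. We show that, for well-conditioned log-concave targets, accurate one-dimensional marginals take order $d^{3/2}$ draws. More generally, if the covariance has diagonal blocks of size $k$, then the worst-case error in the marginal means and standard deviations is of order $k\sqrt d/N+\sqrt{\ln(2d)/N}$, once $N$ exceeds a multiple of $k\sqrt d$. The constants depend only on the condition number. The first term is a bias that better sampling cannot remove: for $N$ up to order $kd^2$, it persists for every deterministic or randomized cubature rule with positive weights.

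## 1. Introduction

The problem is to fit a Gaussian distribution to a density proportional to $\exp(-V)$ on $\mathbb R^d$, using one fixed set of random draws. The potential $V$ belongs to the class
$$\mathcal V_\kappa\equiv\{V\in C^2(\mathbb R^d):\ I\preceq\nabla^2V\preceq\kappa I\}.$$
Split the coordinates into consecutive blocks of size $k$, where $k$ divides $d$. Let $\Theta$ be the space of pairs $\theta=(m,L)$, with $m\in\mathbb R^d$ and $L$ block diagonal and lower triangular. Write $\theta[z]\equiv m+Lz$. Variational inference [14] returns $\mathcal N(m^*,L^*L^{*\top})$, where $\theta^*=(m^*,L^*)$ minimizes
$$F(\theta)\equiv\mathbb E\,V(\theta[z])-\sum_{j=1}^d\ln L_{jj},\qquad z\sim\mathcal N(0,I),\tag{1.1}$$
subject to $L_{jj}>0$. The choice $k=d$ gives the *full-rank* family, and $k=1$ gives the *mean-field* family.

The expectation is rarely available. The *sample average approximation* (SAA) [5, 8] draws independent standard Gaussian vectors $z_1,\dots,z_N$ once, and computes the minimizer $\hat\theta$ of
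$$\hat F(\theta)\equiv\frac1N\sum_{n=1}^NV(\theta[z_n])-\sum_{j=1}^d\ln L_{jj}.\tag{1.2}$$
This permits deterministic second-order optimization, but each step costs $N$ evaluations of the model. The question is how large $N$ has to be.

Users report means and standard deviations of scalar quantities. For a nonempty set $\mathcal U$ of unit vectors, we therefore measure the error by
$$\mathcal E_{\mathcal U}(\theta)\equiv\sup_{v\in\mathcal U}\Big(\langle v,m-m^*\rangle^2+\big(|L^\top v|-|L^{*\top}v|\big)^2\Big)^{1/2},$$
where $|\cdot|$ is the Euclidean norm. This is the largest 2-Wasserstein distance between corresponding marginals of the two Gaussians. The size of $\mathcal U$ is measured by $\gamma(\mathcal U)\equiv\mathbb E\sup_{v\in\mathcal U}|\langle v,z\rangle|$.

### 1.1. Related work

The closest work is by Giordano, Ingram and Broderick [8]. They justify small sampling amounts for the mean-field family on normal and global–local posteriors. For the full-rank family they prove a negative result: (1.2) degenerates unless $N$ is at least of order $d$. Burroni, Domke and Sheldon [5] apply SAA to the full-rank family with an increasing sequence of sampling amounts. General SAA bounds [18, Chapter 5] are linear in the number of variables, which here is of order $d^2$. These works leave open the range between $d$ and $d^2$.

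The analyses in [7, 11, 13] concern stochastic gradient methods, which take new draws at every step. Biases that accumulate over many parameters are known in robust regression [17] and in simulated likelihood [15].

Several of our tools have earlier sources. The replacement of one draw comes from algorithmic stability [3]. The downward bias of the optimal SAA value is classical [16]. We treat randomized rules by Bakhvalov's averaging argument [1]. We also use Welch's trace–rank inequality [20]; related inequalities give cubature lower bounds in [9].

### 1.2. Contributions

- We determine the sampling amount for full-rank SAA with no gap in the dimension or the accuracy. To our knowledge, no sufficient amount below order $d^2$ and no necessary amount above order $d$ was known for marginals.
- The upper bound holds with far fewer draws than variables, where $\hat\theta$ need not be close to $\theta^*$ in the Euclidean norm.
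- The lower bound covers all nodes and positive weights chosen independently of the target. This includes antithetic, moment-matched and quasi-Monte Carlo draws [4].

### 1.3. Main results

- If $N\ge C_0\kappa^4k\sqrt d$, then the expected error is at most $C\kappa^{7/2}k\sqrt d/N+C\kappa^{3/2}\gamma(\mathcal U)/\sqrt N$ (Theorem 4.1).
- For every $\kappa>1$ and large $d$, every rule with $N\le ckd^2$ nodes has worst-case expected error at least $c_\kappa\min\{1,k\sqrt d/N\}$, already in the first coordinate (Theorem 5.2).
- For fixed $\kappa>1$ and $e_1\in\mathcal U$, the number of independent draws needed for expected error $\epsilon$ is of order $k\sqrt d/\epsilon+\gamma(\mathcal U)^2/\epsilon^2$ (Corollary 5.3).

### 1.4. Overview

We begin with an application (Section 2) and the required background (Section 3). We then prove upper bounds based on stability (Section 4) and lower bounds based on optimal values (Section 5), and close with the remaining questions (Section 6).

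## 2. Application to Bayesian regression

Logistic regression with a standard Gaussian prior, labels $y_i=\pm1$, and a design matrix $A$ with rows $a_i^\top$ has the potential
$$V(x)=\tfrac12|x|^2+\sum_i\ln\big(1+\exp(-y_i\langle a_i,x\rangle)\big).$$
It belongs to $\mathcal V_\kappa$ with $\kappa=1+\|A\|_2^2/4$. The set $\mathcal U$ specifies which summaries are reported. For the full-rank family and fixed $\kappa$, the following amounts are sufficient. They are also necessary in the worst case over $\mathcal V_\kappa$.

| Summary | $\mathcal U$ | Order of $N$ |
|---|---|---|
| First coefficient | $\{e_1\}$ | $d^{3/2}/\epsilon+1/\epsilon^2$ |
| All coefficients | $\{e_1,\dots,e_d\}$ | $d^{3/2}/\epsilon+\ln(d)/\epsilon^2$ |
| All linear predictors | unit sphere | $d^{3/2}/\epsilon+d/\epsilon^2$ |

## 3. Gaussian inequalities and the variational optimum

We collect probabilistic tools (Section 3.1) and properties of $\theta^*$ (Section 3.2).

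The letters $c,C$ denote positive absolute constants that may change from line to line. The space $\Theta$ has the norm $\|\theta\|^2\equiv|m|^2+\|L\|_F^2$ and dimension $D\le2kd$. We often use $k+\ln d\le2k\sqrt d$.

### 3.1. Gaussian inequalities

**Theorem 3.1** (Chapters 3, 5 and 10 in [2]). *Let $z$ be a standard Gaussian vector and $t>0$.*

1. *If $\mathbb P[z\in A]\ge1/2$, then $\mathbb P[\operatorname{dist}(z,A)\ge t]\le e^{-t^2/2}$.*
2. *If $h$ is $\ell$-Lipschitz and $a$ is the mean or a median of $h(z)$, then $\mathbb P[|h(z)-a|>\ell t]\le2e^{-t^2/2}$.*
3. *(Poincaré inequality.) If $h$ is locally Lipschitz and square integrable, then $\operatorname{Var}h(z)\le\mathbb E|\nabla h(z)|^2$.*

**Theorem 3.2** (Corollary 4.2.13, Theorem 4.6.1 and Section 8.6 in [19]).

1. *The unit sphere in $\mathbb R^k$ has an $\eta$-net with at most $(1+2/\eta)^k$ points.*
2. *Let an $N\times k$ matrix have independent, centered, isotropic rows whose subgaussian norms are bounded by an absolute constant. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt k+t)$ of $\sqrt N$.*
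3. *(Talagrand's comparison inequality.) Let $X_v$, $v\in\mathcal U\cup\{0\}$, be centered, with $X_0=0$ and subgaussian increments $\|X_v-X_{v'}\|_{\psi_2}\le\ell|v-v'|$. Then $\mathbb E\sup_v|X_v|\le C\ell\gamma(\mathcal U)$.*

We also use Kirszbraun's theorem [12]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**Lemma 3.3.** *Let $\xi=(\xi_m,\xi_L)\in\Theta$ be a centered $\ell$-Lipschitz function of a standard Gaussian vector. Then*
$$\mathbb P[\|\xi_L\|_2>2\ell t]\le2d\,81^ke^{-t^2/2},\qquad\mathbb E\|\xi_L\|_2^2\le C\ell^2k\sqrt d.$$

*Proof.* The norm of a diagonal block is at most twice the maximum of its bilinear form over pairs from a $1/4$-net. Apply Theorem 3.1(2) to each pair and each block, and take a union bound. Integration of the tail gives the second claim. ∎

### 3.2. The variational optimum

Since $\mathbb E|\theta[z]|^2=\|\theta\|^2$, the function $F$ is 1-strongly convex, and $\theta^*$ is unique. Facts of the following kind are well known [6].

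**Lemma 3.4.** *The singular values and diagonal elements of $L^*$ lie in $[\kappa^{-1/2},1]$. For all $x$,*
$$|\nabla V(x)|\le\kappa\big(|x-m^*|+\sqrt d\big).\tag{3.1}$$

*Proof.* Let $H\equiv\mathbb E\nabla^2V(\theta^*[z])$. Gaussian integration by parts gives $\mathbb E[\nabla V(\theta^*[z])z^\top]=HL^*$. By stationarity in $L$, for each block $b$ the matrix $H_{bb}L_b^*$ is upper triangular with diagonal elements $1/L^*_{jj}$.

Hence $L_b^{*\top}H_{bb}L_b^*$ is symmetric and unit upper triangular, so it equals $I$. This bounds the singular values. It also bounds the diagonal elements, which are eigenvalues.

Stationarity in $m$ gives $\mathbb E\nabla V(\theta^*[z])=0$. Thus $|\nabla V(x)|\le\kappa\,\mathbb E|x-\theta^*[z]|$, which implies (3.1). ∎

## 4. Upper bounds based on stability

We state the assumptions (Section 4.1), bound the error of the marginals (Section 4.2), and prove the bias bound on which this rests (Section 4.3). Three supporting lemmas follow (Section 4.4).

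### 4.1. Assumptions

Let $V\in\mathcal V_\kappa$, and let $Z\in\mathbb R^{N\times d}$ have the independent standard Gaussian rows $z_n^\top$. For a sufficiently large absolute constant $C_0$, assume
$$N\ge C_0\,\kappa^4k\sqrt d.\tag{4.1}$$
The constants $c,C$ do not depend on $C_0$. Lipschitz constants in $Z$ refer to the Frobenius norm.

An event is *rare* if its probability is at most $\exp(-cN/\kappa^3)$. Assumption (4.1) gives $\kappa\le N$, $d\le N^2$ and $N/\kappa^3\ge N^{1/4}$. Hence the Cauchy–Schwarz inequality shows that
$$\mathbb E\big[|Y|\mathbf 1_A\big]\le1/N\qquad\text{if $A$ is rare and }\mathbb EY^2\le N^C.\tag{4.2}$$

**Strategy.** Strong convexity alone bounds $\|\hat\theta-\theta^*\|$ by a multiple of $\sqrt{kd/N}$, which can be large under (4.1). We separate the error into a bias and a centered fluctuation. The fluctuation is small in each fixed direction, and the bias is small in norm.

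To control the scale matrix during the proof, we use the convex set
$$\mathcal K\equiv\{(m,L)\in\Theta:\ \|L-L^*\|_2\le\rho\},\qquad\rho\equiv\frac1{2\sqrt\kappa}.$$
On $\mathcal K$, the singular values and diagonal elements of $L$ lie in $[\rho,3/2]$. Let $\theta_{\mathcal K}$ minimize $\hat F$ over $\mathcal K$. The constraint will turn out to be inactive outside a rare event.

### 4.2. Error of the marginals

**Theorem 4.1.** *Under the assumptions in Section 4.1, every nonempty set $\mathcal U$ of unit vectors satisfies*
$$\mathbb E\,\mathcal E_{\mathcal U}(\hat\theta)\le C\kappa^{7/2}\,\frac{k\sqrt d}{N}+C\kappa^{3/2}\,\frac{\gamma(\mathcal U)}{\sqrt N}.$$
*For $t\ge1$, the error $\mathcal E_{\mathcal U}(\hat\theta)$ lies within $C\kappa t/\sqrt N$ of its expectation with probability at least $1-2e^{-t^2/2}-e^{-cN/\kappa^3}$.*

*Proof.* Take the $\ell$-Lipschitz map $\theta^\circ$ from Theorem 4.2 below, and write $\theta^\circ=\theta^*+\beta+\xi$ with $\beta\equiv\mathbb E\theta^\circ-\theta^*$. The function $\mathcal E_{\mathcal U}$ is 1-Lipschitz on $\Theta$, so
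$$\mathbb E\,\mathcal E_{\mathcal U}(\hat\theta)\le\frac1N+\|\beta\|+\mathbb E\,\mathcal E_{\mathcal U}(\theta^*+\xi).$$
At $\theta^*+\xi$, the error of the mean in direction $v$ is $|\langle v,\xi_m\rangle|$. Since $|L^{*\top}v|\ge\kappa^{-1/2}$, the error of the standard deviation is at most
$$\sqrt\kappa\,\Big||(L^*+\xi_L)^\top v|^2-|L^{*\top}v|^2\Big|\le\sqrt\kappa\,\Big(2|\langle\xi_L,vv^\top L^*\rangle|+\|\xi_L\|_2^2\Big).$$
On the unit ball, $\|(vv^\top-v'v'^\top)L^*\|_F\le2|v-v'|$. By Theorem 3.1(2), the processes $\langle v,\xi_m\rangle$ and $\langle\xi_L,vv^\top L^*\rangle$ both have subgaussian increments with constant $C\ell$. Theorem 3.2(3) and Lemma 3.3 give
$$\mathbb E\,\mathcal E_{\mathcal U}(\theta^*+\xi)\le C\sqrt\kappa\,\big(\ell\gamma(\mathcal U)+\ell^2k\sqrt d\big).$$
The bounds for $\ell$ and $\|\beta\|$ in Theorem 4.2 yield the first claim. For the second, apply Theorem 3.1(2) to $\mathcal E_{\mathcal U}(\theta^\circ)$ and use Theorem 4.2(2). ∎

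For $k=d$, Theorem 4.1 shows that order $d^{3/2}$ draws control all one-dimensional marginals at once, because $\gamma(\mathcal U)\le\sqrt d$.

### 4.3. Bias of the minimizer

**Theorem 4.2.** *Under the assumptions in Section 4.1, there is a map $Z\mapsto\theta^\circ\in\Theta$ such that*

1. *$\theta^\circ$ is $\ell$-Lipschitz with $\ell\le C\kappa/\sqrt N$;*
2. *the event $\hat\theta\ne\theta^\circ$ is rare, and $\mathbb E\|\hat\theta-\theta^\circ\|\le1/N$;*
3. *$\|\mathbb E\theta^\circ-\theta^*\|\le C\kappa^{7/2}k\sqrt d/N$.*

*Proof.* Take $\theta^\circ$ from Lemma 4.3, which gives the first claim. Write $\theta^\circ=\theta^*+\beta+\xi$ as above. The lemma guarantees $\|\xi_L\|_2\le\rho/2$, so $\theta^*+t\xi\in\mathcal K$ for $0\le t\le1$.

Choose a unit vector $u\in\Theta$ with $\beta=\|\beta\|u$, and set
$$\phi(\theta)\equiv\langle\nabla F(\theta),u\rangle,\qquad\hat\phi(\theta)\equiv\langle\nabla\hat F(\theta),u\rangle.$$
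Strong convexity gives $\|\beta\|\le\phi(\theta^\circ)-\phi(\theta^*+\xi)$. Therefore
$$\|\beta\|\le\mathbb E\hat\phi(\theta^\circ)+\mathbb E\big[\phi(\theta^\circ)-\hat\phi(\theta^\circ)\big]-\mathbb E\phi(\theta^*+\xi).\tag{4.3}$$
We bound the three terms in turn.

*1. Optimality.* Outside a rare event, $\theta^\circ$ minimizes $\hat F$ over $\mathcal K$. Since $\theta^\circ-\beta\in\mathcal K$, we then have $\hat\phi(\theta^\circ)\le0$, provided $\beta\neq0$. If $\beta=0$, the third claim is trivial and we go to step 4. By (3.1) and Lemma 4.3, $\mathbb E\hat\phi(\theta^\circ)^2\le N^C$. Thus (4.2) gives $\mathbb E\hat\phi(\theta^\circ)\le1/N$.

*2. Replacing one draw.* Let $\theta'$ be the value of $\theta^\circ$ when $z_1$ is replaced by an independent copy, and let $\eta\equiv\theta^\circ-\theta'$. The logarithmic terms cancel in $\phi-\hat\phi$. Since $\theta^\circ$ is symmetric in the draws,
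$$\mathbb E\big[\phi(\theta^\circ)-\hat\phi(\theta^\circ)\big]=\mathbb E\big\langle\nabla V(\theta'[z_1])-\nabla V(\theta^\circ[z_1]),\,u[z_1]\big\rangle\le\kappa\big(\mathbb E|\eta[z_1]|^2\big)^{1/2}.$$
Let $\eta_b$ and $z_{1,b}$ be the parts that belong to block $b$. Then
$$|\eta[z_1]|^2\le\sum_b(1+|z_{1,b}|^2)\|\eta_b\|^2.$$

Let $h$ be a scalar coordinate of $\eta_b$, and $y$ a coordinate of $z_{1,b}$. Integration by parts gives
$$\mathbb E[y^2h^2]=\mathbb Eh^2+2\,\mathbb E[yh\,\partial_yh]\le\mathbb Eh^2+\tfrac12\mathbb E[y^2h^2]+2\,\mathbb E(\partial_yh)^2.$$
Hence $\mathbb E[|z_{1,b}|^2h^2]\le2k\,\mathbb Eh^2+4\,\mathbb E|\nabla_{z_1}h|^2$.

Symmetry and the Lipschitz bound give $\mathbb E|\nabla_{z_1}h|^2\le\ell^2/N$. The Poincaré inequality, conditional on $z_2,\dots,z_N$, gives $\mathbb Eh^2\le2\ell^2/N$. Summation over the $D$ coordinates yields
$$\mathbb E|\eta[z_1]|^2\le(4k+6)D\ell^2/N\le20k^2d\,\ell^2/N.$$
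So the second term in (4.3) is at most $C\kappa^2k\sqrt d/N$.

*3. Averaging over the fluctuation.* Set $G_t\equiv\nabla\phi(\theta^*+t\xi)$. Since $\phi(\theta^*)=0$ and $\mathbb E\xi=0$,
$$\mathbb E\phi(\theta^*+\xi)=\int_0^1\mathbb E\langle G_t-\mathbb EG_t,\,\xi\rangle\,dt.$$
The Jacobian of $\xi$ has operator norm at most $\ell$. Apply the Poincaré inequality to each coordinate, and use Lemma 4.4:
$$\mathbb E\|G_t-\mathbb EG_t\|^2\le\ell^2\sup_{\mathcal K}\|\nabla^2\phi\|_F^2\le C\kappa^3k\ell^2,\qquad\mathbb E\|\xi\|^2\le2kd\,\ell^2.$$
By the Cauchy–Schwarz inequality, $|\mathbb E\phi(\theta^*+\xi)|\le C\kappa^{3/2}k\sqrt d\,\ell^2$. This proves the third claim.

*4. Removing the constraint.* By (4.1), $\|\beta\|<\rho/2$. Hence $\theta^\circ$ always lies in the interior of $\mathcal K$. By convexity, $\theta^\circ=\theta_{\mathcal K}$ implies $\theta^\circ=\hat\theta$, so the event $\hat\theta\neq\theta^\circ$ is rare. Lemmas 4.3 and 4.5 and (4.2) give $\mathbb E\|\hat\theta-\theta^\circ\|\le1/N$. ∎

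### 4.4. Auxiliary lemmas

The first lemma shows that the sensitivity of the constrained minimizer to the draws does not grow with the dimension.

**Lemma 4.3.** *Under the assumptions in Section 4.1, there is a map $Z\mapsto\theta^\circ=(m^\circ,L^\circ)\in\mathcal K$ that is symmetric in the draws, is $C\kappa/\sqrt N$-Lipschitz, and equals $\theta_{\mathcal K}$ outside a rare event. For every $Z$,*
$$\|\theta^\circ-\theta^*\|\le C\kappa\sqrt d,\qquad\|L^\circ-\mathbb EL^\circ\|_2\le\rho/2.$$

*Proof.* We bound the Lipschitz constant by the size of the gradients at the solution, and then bound that size by the Lipschitz constant.

*1. Well-conditioned draws.* Let $Z_b$ consist of the columns of $Z$ in block $b$. Let $\Omega_0$ be the event that all matrices $[\mathbf 1\ \ Z_b]/\sqrt N$ have singular values in $[1/2,2]$. Multiplying the rows by random signs centers them and preserves the singular values. Theorem 3.2(2) and a union bound therefore show that $\Omega_0^c$ is rare.

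On $\Omega_0$,
$$\tfrac14\|\eta\|^2\le\frac1N\sum_n|\eta[z_n]|^2\le4\|\eta\|^2\qquad\text{for all }\eta\in\Theta.\tag{4.4}$$
Thus $\hat F$ is $\frac14$-strongly convex. Lemma 3.4 gives
$$\|\theta_{\mathcal K}-\theta^*\|\le4\|\nabla\hat F(\theta^*)\|\le R_0\equiv C\kappa\sqrt d.$$

*2. A comparison inequality.* For $Z\in\Omega_0$, let $\Gamma(Z)$ have the rows $\nabla V(\theta_{\mathcal K}[z_n])^\top/\sqrt N$, and let $\Gamma_b(Z)$ consist of its columns in block $b$. Set
$$\Lambda(Z)\equiv\kappa+\max_b\|\Gamma_b(Z)\|_2,$$
and $\Lambda\equiv\infty$ outside $\Omega_0$.

Let $Z,Z'\in\Omega_0$ have the constrained minimizers $\theta,\theta'$. Put $\eta=(\eta_m,\eta_L)\equiv\theta'-\theta$ and $\Delta\equiv\|Z-Z'\|_F/\sqrt N$. The two optimality conditions and strong convexity give
$$\begin{aligned}\tfrac14\|\eta\|^2&\le\langle\nabla\hat F_Z(\theta)-\nabla\hat F_{Z'}(\theta),\eta\rangle\\&=\frac1N\sum_n\big\langle\nabla V(\theta[z_n])-\nabla V(\theta[z_n']),\eta[z_n']\big\rangle+\frac1N\sum_n\big\langle\nabla V(\theta[z_n]),\eta_L(z_n-z_n')\big\rangle\\&\le3\kappa\Delta\|\eta\|+\max_b\|\Gamma_b(Z)\|_2\,\Delta\|\eta\|.\end{aligned}$$
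The last line uses (4.4), $\|L\|_2\le3/2$, and the block structure of $\eta_L$. Consequently,
$$\|\theta'-\theta\|\le12\Lambda(Z)\Delta,\qquad\|\Gamma(Z')-\Gamma(Z)\|_F\le\kappa\big(2\|\eta\|+\tfrac32\Delta\big)\le26\kappa\Lambda(Z)\Delta.\tag{4.5}$$

*3. Extension from a large set.* Let $\mu<\infty$ be the smallest median of $\Lambda$, and let $\Omega\equiv\{\Lambda\le2\mu\}$. By (4.5), $\Omega$ contains every point of $\Omega_0$ at distance less than $\sqrt N/(26\kappa)$ from $\{\Lambda\le\mu\}$. Theorem 3.1(1) shows that $\Omega^c$ is rare.

Set $\ell\equiv24\mu/\sqrt N$. On $\Omega$, the map $\theta_{\mathcal K}$ is $\ell$-Lipschitz and $\Gamma$ is $3\kappa\ell$-Lipschitz.

Extend $\theta_{\mathcal K}$ from $\Omega$ by Kirszbraun's theorem. Average the extension over all permutations of the draws, and project it onto the convex set $\mathcal K_1\equiv\mathcal K\cap\{\|\theta-\theta^*\|\le R_0\}$. The resulting map $\theta^1=(m^1,L^1)$ is symmetric and $\ell$-Lipschitz. It equals $\theta_{\mathcal K}$ on $\Omega$, because $\Omega$ and $\theta_{\mathcal K}$ are permutation invariant.

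*4. Bounding the median.* Fix a unit vector $v$ supported in one block, and set $h_n\equiv\langle v,\nabla V(\theta^1[z_n])\rangle$. The mean $m$ is unconstrained in $\mathcal K$, so $\sum_nh_n=0$ on $\Omega$. Symmetry, (3.1) and (4.2) give $|\mathbb Eh_1|\le1/N$. Moreover,
$$|\nabla_Zh_1|\le\kappa\Big(\tfrac32+\ell\max_b\sqrt{1+|z_{1,b}|^2}\Big),\qquad\mathbb E\max_b|z_{1,b}|^2\le C(k+\ln d).$$
Abbreviate $B\equiv\kappa\big(1+\ell\sqrt{k+\ln d}\big)$. The Poincaré inequality gives
$$\mathbb E\big[|\Gamma v|^2\mathbf 1_\Omega\big]\le\mathbb Eh_1^2\le CB^2.$$

By Markov's inequality, a $3\kappa\ell$-Lipschitz extension of $|\Gamma v|$ from $\Omega$ has median at most $CB$. Apply Theorem 3.1(2) to these extensions, for all $v$ in a $1/2$-net of the sphere of each block. There are at most $d\,5^k$ such vectors, and $\max_b\|\Gamma_b\|_2\le2\max_v|\Gamma v|$. Thus $\Lambda\le CB$ with probability greater than $1/2$, and
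$$\mu\le C\kappa+C\kappa\,\mu\sqrt{(k+\ln d)/N}.$$
By (4.1), the last term is at most $\mu/2$. Hence $\mu\le C\kappa$ and $\ell\le C\kappa/\sqrt N$.

*5. A final projection.* Let $\theta^\circ$ be the projection of $\theta^1$ onto
$$\mathcal K_1\cap\{\|L-\mathbb EL^1\|_2\le\rho/4\}.$$
This convex set contains $\mathbb E\theta^1$. By Lemma 3.3, the projection changes $\theta^1$ with probability at most $2d\,81^ke^{-cN/\kappa^3}$. By (4.1), this event is rare. Both $L^\circ$ and $\mathbb EL^\circ$ lie within $\rho/4$ of $\mathbb EL^1$, which gives the last claim. ∎

The second lemma bounds a $D\times D$ matrix of third derivatives of $F$ in the Frobenius norm. The bound depends on $k$ but not on $d$, and it needs no third derivatives of $V$.

**Lemma 4.4.** *Let $u=(u_m,u_L)\in\Theta$ be a unit vector and $\phi\equiv\langle\nabla F,u\rangle$. Then $\phi$ is smooth, and $\|\nabla^2\phi\|_F\le28\kappa^{3/2}\sqrt k$ on $\mathcal K$.*

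*Proof.* The logarithmic term in (1.1) contributes a diagonal matrix with elements $-2(u_L)_{jj}/L_{jj}^3$. Its Frobenius norm is at most $2\rho^{-3}=16\kappa^{3/2}$.

Let $\phi_0$ be the remaining part of $\phi$. Its derivative in a direction $v\in\Theta$ is
$$\partial_v\phi_0(\theta)=\mathbb E\big\langle\nabla^2V(\theta[z])\,v[z],\,u[z]\big\rangle.$$
Write this as an integral over $x$ against the density of $\mathcal N(m,LL^\top)$, with $z=L^{-1}(x-m)$. The bounded matrix $\nabla^2V(x)$ then no longer depends on $\theta$. Hence the integral is smooth in $\theta$, and can be differentiated under the integral sign.

For $w=(w_m,w_L)\in\Theta$, move $\theta$ in the direction $Lw\equiv(Lw_m,Lw_L)\in\Theta$. At fixed $x$, the derivative of $z$ is $-w[z]$. The derivative of the log-density is $\langle z,w[z]\rangle-\operatorname{trace}(w_L)$.

In this proof, let $z_1,\dots,z_d$ denote the coordinates of $z$, and set $z_0\equiv1$. The standard basis vectors of $\Theta$ have the form $v[z]=z_\alpha e_j$ and $w[z]=z_{\alpha'}e_i$. Here $\alpha$ is zero or lies in the block of $j$, and $\alpha'$ is zero or lies in the block of $i$. Set
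$$Y\equiv\nabla^2V(\theta[z])\,u[z],\qquad Q\equiv\nabla^2V(\theta[z])\,u_L,$$
so that $\mathbb E|Y|^2\le\kappa^2$ and $\mathbb E\|Q\|_F^2\le\kappa^2$. Differentiation gives
$$\nabla^2\phi_0[v,Lw]=\mathbb E\big[Y_j\,(z_\alpha z_{\alpha'}z_i-\delta_{i\alpha'}z_\alpha-\delta_{i\alpha}z_{\alpha'})\big]-\mathbb E\big[Q_{ji}\,z_\alpha z_{\alpha'}\big].\tag{4.6}$$

In terms of Wick products, that is, multivariate Hermite polynomials, the two polynomials in (4.6) equal
$$ {:}z_\alpha z_{\alpha'}z_i{:}\;+\;\mathbf 1_{\alpha=\alpha'\ne0}\,z_i\qquad\text{and}\qquad{:}z_\alpha z_{\alpha'}{:}\;+\;\mathbf 1_{\alpha=\alpha'\ne0},$$
where factors $z_0$ are omitted. If $h_q$ is the component of Hermite degree $q$ of a square integrable function $h$, then [10, Chapter 3]
$$\sum_{i_1,\dots,i_q=1}^d\big(\mathbb E[h\ {:}z_{i_1}\cdots z_{i_q}{:}]\big)^2=q!\,\mathbb Eh_q^2,\qquad\sum_q\mathbb Eh_q^2=\mathbb Eh^2.$$

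For fixed $j$, the Wick products in the first term of (4.6) therefore contribute squares that sum to at most $6\,\mathbb EY_j^2$. The terms with $\alpha=\alpha'\neq0$ contribute at most $k\,\mathbb EY_j^2$, because $\alpha$ has at most $k$ such values. For fixed $j$ and $i$, the corresponding sums in the second term are at most $2\,\mathbb EQ_{ji}^2$ and $k\,\mathbb EQ_{ji}^2$.

The matrix (4.6) thus has Frobenius norm at most $\kappa(\sqrt6+\sqrt2+2\sqrt k)\le6\kappa\sqrt k$. The map $w\mapsto L^{-1}w$ has norm at most $2\sqrt\kappa$, so $\|\nabla^2\phi_0\|_F\le12\kappa^{3/2}\sqrt k$. ∎

The third lemma is a crude bound that is needed only on rare events.

**Lemma 4.5.** *Under the assumptions in Section 4.1, $\hat\theta$ exists and is unique almost surely, and $\mathbb E\|\hat\theta-\theta^*\|^2\le N^C$.*

*Proof.* Let $G_b\equiv[\mathbf 1\ \ Z_b]^\top[\mathbf 1\ \ Z_b]/N$. The function $\hat F$ is strongly convex with constant $\min_b\lambda_{\min}(G_b)$, which is positive almost surely. Hence
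$$\|\hat\theta-\theta^*\|\le\|\nabla\hat F(\theta^*)\|\sum_b\operatorname{trace}(G_b^{-1}).$$
A diagonal element of $G_b^{-1}$ equals $N$ divided by the squared distance of one column from the span of the others. For a Gaussian column its law is $N/\chi^2_{N-k}$. For the constant column, rotation invariance gives the law $1+\chi^2_k/\chi^2_{N-k}$, with independent variables.

Both laws have bounded fourth moments under (4.1). Lemma 3.4 gives $\mathbb E\|\nabla\hat F(\theta^*)\|^4\le N^C$, and the Cauchy–Schwarz inequality finishes the proof. ∎

## 5. Lower bounds based on optimal values

We define general rules and a family of targets (Section 5.1). We then prove the lower bound for all rules (Section 5.2), deduce the exact rate for independent draws (Section 5.3), and supply the supporting lemmas (Section 5.4).

### 5.1. Assumptions

A *rule* consists of nodes $z_1,\dots,z_N\in\mathbb R^d$ and positive weights that sum to one. It replaces the average in (1.2) by the weighted average $\hat{\mathbb E}$. The rule may be random, but its law does not depend on $V$.

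Suppose that a block has a singular covariance under $\hat{\mathbb E}$. Then some coordinate is, on the nodes, an affine function of the preceding coordinates in its block. In this case $\hat F$ is unbounded below, and we define the error to be infinite.

Otherwise $N>k$. Write $z_n=\bar z+Rw_n$, where $\bar z$ is the weighted mean and $R$ is the block diagonal matrix of Cholesky factors of the block covariances. The *standardized nodes* $w_n$ satisfy
$$\hat{\mathbb E}w=0,\qquad\hat{\mathbb E}[w_bw_b^\top]=I,\qquad\hat{\mathbb E}|\theta[w]|^2=\|\theta\|^2.\tag{5.1}$$
From here on, subscripts on $w$ denote coordinates or blocks.

Let $\tilde F$ be the objective with standardized nodes. Its minimizer is
$$(\tilde m,\tilde L)=(\hat m+\hat L\bar z,\ \hat LR).\tag{5.2}$$

**Definition 5.1.** A function $\Phi\in C^2(\mathbb R^d)$ is *admissible* if it does not depend on $x_1$, and
$$|\Phi|\le d,\qquad|\nabla\Phi|\le\sqrt d,\qquad\|\nabla^2\Phi\|_2\le1,$$
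$$\mathbb E\Phi(z)=0,\qquad\mathbb E\nabla\Phi(z)=0,\qquad\mathbb E\nabla^2\Phi(z)=0.$$
Let $g(\Phi)\in\Theta$ have the vector part $\hat{\mathbb E}\nabla\Phi(w)$. Its matrix part has the elements $\hat{\mathbb E}[\partial_j\Phi(w)\,w_i]$ at positions $(j,i)$ with $i<j$ in the same block, and zeros elsewhere. The *defect* of the rule is
$$J(\Phi)\equiv|\hat{\mathbb E}\Phi(w)|+\|g(\Phi)\|^2.$$

Fix a function $a\in C^2(\mathbb R)$ with values in $[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Choose $\psi\in C^2(\mathbb R)$ with $0\le\psi''\le1$, such that $\psi'=0$ on $(-\infty,\sqrt d]$ and $\psi'\ge\sqrt d$ on $[3\sqrt d,\infty)$. For admissible $\Phi$ and $|t|\le6$, the targets are
$$V_0(x)\equiv\tfrac12|x|^2,\qquad V_\pm\equiv V_0+\lambda\psi(\pm x_1),\qquad V_{\Phi,t}\equiv V_0+\lambda\,a\Big(t+\frac{x_1}{\sqrt d}\Big)\Phi(x).$$

All of them satisfy $\|\nabla^2V-I\|_2\le\alpha\equiv C\lambda$. Given $\kappa>1$, fix $0<\lambda\le1/4$ so that $\alpha\le1/2$ and $(1+\alpha)/(1-\alpha)\le\kappa$. Then $V(x/\sqrt{1-\alpha})$ belongs to $\mathcal V_\kappa$. This rescaling multiplies all errors by $\sqrt{1-\alpha}$, so it suffices to treat the targets above.

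**Strategy.** The exact optimum is unaffected by an admissible perturbation. A finite rule, however, can fit the perturbation at its nodes, and thereby lower its objective by order $kd/N$. The factor $a$ switches this gain on over a distance $\sqrt d$ in the first coordinate. The resulting slope displaces the first mean by order $k\sqrt d/N$.

### 5.2. Arbitrary rules

**Theorem 5.2.** *There is an absolute constant $0<c\le1$ with the following property. For every $\kappa>1$ there are $c_\kappa>0$ and $d_\kappa$ such that, if $d\ge d_\kappa$, then every random rule with $N\le ckd^2$ nodes satisfies*
$$\sup_{V\in\mathcal V_\kappa}\mathbb E\,\mathcal E_{\{e_1\}}(\hat\theta)\ge c_\kappa\min\Big\{1,\frac{k\sqrt d}N\Big\}.$$

*Proof.* The proof uses Lemmas 5.5–5.7 from Section 5.4. First fix a deterministic rule with nonsingular block covariances, and let $\mathcal E(V)$ be its error in the first marginal.

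Let $\Phi$ have the law in Lemma 5.7, let $t$ be uniform on $[-6,6]$, and let $\sigma$ be a uniform sign, all independent. Set
$$S\equiv\mathcal E(V_0)+\mathcal E(V_+)+\mathcal E(V_-)+\mathbb E_{\Phi,t,\sigma}\,\mathcal E(V_{\sigma\Phi,t}).$$
We bound $S$ from below, and may assume $S\le1/2$.

*1. The exact optima.* Let $\theta_0\equiv(0,I)$. The gradient and Hessian of $V_{\Phi,t}-V_0$ have Gaussian mean zero, because $\Phi$ is admissible. Integration by parts gives $\nabla F(\theta_0)=0$, so $\theta^*=\theta_0$ for these targets and for $V_0$.

For $V_\pm$, let $y$ be a standard Gaussian scalar. Strong convexity and Bessel's inequality give
$$\|\theta^*-\theta_0\|\le\|\nabla F(\theta_0)\|\le\lambda\big(\mathbb E(y-\sqrt d)_+^2\big)^{1/2}\le e^{-d/4}.$$

*2. Undoing the standardization.* For $V_0$ we have $(\tilde m,\tilde L)=\theta_0$, so $\hat m_1=-\hat L_{11}\bar z_1$. Since $\mathcal E(V_0)\le1/2$ forces $\hat L_{11}\ge1/2$, we get $|\bar z_1|\le2\mathcal E(V_0)\le1$.

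For any of our targets, (5.2) gives $\tilde m_1=\hat m_1+\hat L_{11}\bar z_1$. With step 1, this yields
$$|\tilde m_1(V)|\le2\mathcal E(V)+2\mathcal E(V_0)+2e^{-d/4}.\tag{5.3}$$

*3. Combining the lemmas.* Average Lemma 5.5 over $\Phi$, and insert Lemma 5.6, Lemma 5.7 and (5.3). The result is
$$\lambda^2\,\frac{k\sqrt d}N\le C\big(S+e^{-d/4}\big).$$
Since $k\sqrt d/N\ge d^{-3/2}$, the exponential term can be absorbed for $d\ge d_\kappa$. Thus every deterministic rule has $S\ge4c_\kappa\min\{1,k\sqrt d/N\}$.

The law of $(\Phi,t,\sigma)$ does not depend on the rule. For a random rule we therefore have $\mathbb ES\le4\sup_V\mathbb E\,\mathcal E(V)$, which proves the claim. ∎

### 5.3. Independent draws

**Corollary 5.3.** *Let $\kappa>1$ and $e_1\in\mathcal U$, and let the draws be independent standard Gaussian vectors. Under (4.1),*
$$\sup_{V\in\mathcal V_\kappa}\mathbb E\,\mathcal E_{\mathcal U}(\hat\theta)\ \asymp\ \frac{k\sqrt d}N+\frac{\gamma(\mathcal U)}{\sqrt N}.$$
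*For sufficiently large $d$ and small $\epsilon$, the smallest $N$ for which the left side is at most $\epsilon$ is of order $k\sqrt d/\epsilon+\gamma(\mathcal U)^2/\epsilon^2$. All constants and thresholds depend only on $\kappa$.*

*Proof.* Theorem 4.1 gives the upper bound.

For $V_0$, (5.2) gives $\hat m=-R^{-1}\bar z$, where $\bar z\sim\mathcal N(0,I/N)$ is independent of $R$. The event $\|R\|_2\le2$ contains $\Omega_0$ from the proof of Lemma 4.3, so it has probability at least $1/2$. Given such an $R$, the vector $\hat m$ is centered Gaussian with covariance at least $I/(4N)$. Jensen's inequality gives
$$\mathbb E\,\mathcal E_{\mathcal U}(\hat\theta)\ge\frac{\gamma(\mathcal U)}{4\sqrt N}.$$

If $d\ge d_\kappa$ and $N\le ckd^2$, then Theorem 5.2 supplies the term $k\sqrt d/N$. Otherwise this term is at most a multiple of $1/\sqrt N$, and is already covered because $\gamma(\mathcal U)\ge\sqrt{2/\pi}$.

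Finally, if (4.1) fails and $d$ is large, then Theorem 5.2 bounds the error from below by a positive constant that depends only on $\kappa$. Such values of $N$ cannot reach a small $\epsilon$. ∎

**Remark 5.4** (Comparison of Theorems 4.1 and 5.2). Let $k=d$, fix $\kappa>1$, and assume (4.1).

1. For $N\le cd^3$, the two theorems give the same order $d^{3/2}/N$ for the first marginal. In this range, independent draws are optimal among all rules, up to a constant.
2. By Theorem 4.2, a single marginal fluctuates only by order $1/\sqrt N$. For $N\ll d^3$, independent runs can therefore agree with each other much more closely than with the exact optimum.

### 5.4. Auxiliary results

Fix a rule with nonsingular block covariances. Let $\tau$ be the total weight of the standardized nodes with $|w_1|\ge5\sqrt d$.

The first lemma turns the defect into a displacement of the mean.

**Lemma 5.5.** *Every admissible $\Phi$ satisfies*
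$$\sqrt d\sum_{\sigma=\pm1}\int_{-6}^6|\tilde m_1(V_{\sigma\Phi,t})|\,dt\ \ge\ \frac{\lambda^2}4J(\Phi)-2\lambda d\tau.$$

*Proof.* After a change of sign we may assume $\hat{\mathbb E}\Phi(w)\le0$. Let $\Psi(t)$ be the minimum of $\tilde F$ for $V_{\Phi,t}$.

*1. The slope.* By strong convexity and the implicit function theorem, the minimizer is continuously differentiable in $t$. Put $x=\tilde m+\tilde Lw$. Then
$$\Psi'(t)=\lambda\,\hat{\mathbb E}\big[a'(t+x_1/\sqrt d)\,\Phi(x)\big]=-\sqrt d\;\tilde m_1(V_{\Phi,t}).$$
The second equality is stationarity in $m_1$, together with $\hat{\mathbb E}x_1=\tilde m_1$.

*2. The left endpoint.* By (5.1), the objective for $V_0$ is
$$\tfrac12\|\theta\|^2-\sum_j\ln L_{jj}\ \ge\ \tfrac d2+\tfrac12\|\theta-\theta_0\|^2.$$
At $t=-6$, the perturbation vanishes at $x=\theta[w]$ unless $|w_1|\ge5\sqrt d$ or $|x_1-w_1|\ge\sqrt d$. By Chebyshev's inequality, these nodes have weight at most $\tau+\|\theta-\theta_0\|^2/d$. Since $|\Phi|\le d$ and $\lambda\le1/2$,
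$$\Psi(-6)\ge\tfrac d2-\lambda d\tau.$$

*3. The right endpoint.* Let $g\equiv g(\Phi)$, and evaluate the objective at $\theta\equiv\theta_0-\frac\lambda2g$. The matrix part of $\theta$ has unit diagonal, so the objective for $V_0$ equals $\frac d2+\frac{\lambda^2}8\|g\|^2$. Taylor's theorem and (5.1) give
$$\hat{\mathbb E}\Phi(\theta[w])\le\hat{\mathbb E}\Phi(w)-\tfrac\lambda2\|g\|^2+\tfrac{\lambda^2}8\|g\|^2.$$
Since $\partial_1\Phi=0$, the first coordinate of $\theta[w]$ is $w_1$. At $t=6$, the factor $a$ thus equals one outside nodes of total weight at most $\tau$. Hence
$$\Psi(6)\le\tfrac d2-\lambda|\hat{\mathbb E}\Phi(w)|-\tfrac{\lambda^2}4\|g\|^2+\lambda d\tau.$$
Subtract the endpoint bounds and integrate the identity from step 1. ∎

The second lemma shows that an accurate rule has few outlying nodes.

**Lemma 5.6.** *We have $\lambda\sqrt d\,\tau\le|\tilde m_1(V_+)|+|\tilde m_1(V_-)|$.*

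*Proof.* For $V_+$, the function $\tilde F$ is 1-strongly convex, and
$$\|\nabla\tilde F(\theta_0)\|\le\lambda\big(\hat{\mathbb E}\,\psi'(w_1)^2\big)^{1/2}\le\lambda\le\tfrac14.$$
Thus $|\tilde m_1|\le1/4$ and $\tilde L_{11}\ge3/4$. A node with $w_1\ge5\sqrt d$ therefore has $x_1=\tilde m_1+\tilde L_{11}w_1\ge3\sqrt d$, and so $\psi'(x_1)\ge\sqrt d$.

Stationarity gives $\tilde m_1=-\lambda\hat{\mathbb E}\psi'(x_1)$, and $\psi'\ge0$. Hence these nodes have weight at most $|\tilde m_1(V_+)|/(\lambda\sqrt d)$. The same argument with $V_-$ covers the nodes with $w_1\le-5\sqrt d$. ∎

The last lemma shows that every rule has a large average defect.

**Lemma 5.7.** *Let $d\ge40$. There is a law on finitely many admissible functions, depending only on $d$ and $k$, such that $\mathbb E_\Phi J(\Phi)\ge ckd/N$ for every rule with $N\le ckd^2$ nodes and nonsingular block covariances.*

*Proof.* We arrange elements of $g(\Phi)$ in matrices that have rank at most $N$ and a large trace.

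*1. Coordinates.* Let $M\equiv\lfloor(d-2)/4\rfloor$ and $K\equiv\lfloor k/8\rfloor$. Let $\mathcal J$ consist of the indices $j=4s$, $1\le s\le M$, for which $j-4r+3$ lies in the block of $j$ for all $1\le r\le K$.

If $K=0$, then $|\mathcal J|=M$. Otherwise the last $k-4K+3$ positions of each block satisfy the block condition. They contain at least $k/8$ multiples of four, so $|\mathcal J|\ge d/8-1$. In both cases $|\mathcal J|\ge d/10$.

For $j\in\mathcal J$, define the functions $y_{j,0}\equiv1$ and $y_{j,r}(x)\equiv x_{j-4r+3}$, $1\le r\le K$. For fixed $j$, they are orthonormal under $\hat{\mathbb E}$ by (5.1).

Let $G$ be the standard normal distribution function, and $\chi(y)\equiv\exp(2\pi\mathrm iG(y))$. This function has modulus one, Gaussian mean zero, and bounded first and second derivatives. For $p\in\{1,\dots,M\}^2$ set
$$\chi_p(x)\equiv\chi(x_{4p_1+1})\,\chi(x_{4p_2+2}).$$
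The notation $p+s$ adds $s$ to both components modulo $M$.

*2. Two families.* For $0\le r\le K$, $p\ne q$ and $\zeta\in\{1,\mathrm i\}$, define
$$\Phi_{r,p,q,\zeta}\equiv c_0\sum_{j=4s\in\mathcal J}\tanh(x_j)\tanh(y_{j,r})\operatorname{Re}\big(\zeta\,\chi_{p+s}\,\overline{\chi_{q+s}}\big).$$
Each summand is the real part of a product of functions of distinct coordinates. At least three factors have Gaussian mean zero: $\tanh(x_j)$, and two factors from a component in which $p$ and $q$ differ. One such factor remains after any two differentiations. Hence the three moment conditions in Definition 5.1 hold.

Next choose a smooth even function $h$ with values in $[0,1]$, supported in $1/2\le|y|\le2$, with Gaussian means $h_0\equiv\mathbb Eh>0$ and $\mathbb Eh''=0$. Since $\mathbb Eh''=\mathbb E[h(y)(y^2-1)]$, a combination of an even bump in $1/2<|y|<1$ and one in $1<|y|<2$ achieves this. Put $h_{j,0}\equiv h_0$ and $h_{j,r}\equiv h(y_{j,r})$ for $r\ge1$. Define
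$$\Phi_r\equiv c_0\sum_{j\in\mathcal J}\big(h(x_j)\,h_{j,r}-h_0^2\big),\qquad0\le r\le K.$$
The moment conditions hold because $\mathbb Eh'=\mathbb Eh''=0$.

In both families, a summand involves at most six coordinates, and a coordinate occurs in at most two summands. The coordinate $x_1$ never occurs. The summands and their first two derivatives are bounded by absolute constants. So all these functions are admissible for a small absolute constant $c_0$.

The law of $\Phi$ selects one of the two families with probability $1/2$, and then a uniform member of it.

*3. The trace.* For $j\in\mathcal J$ define
$$T_j\equiv\sum_{r=0}^K\hat{\mathbb E}\big[\operatorname{sech}^2(w_j)\,y_{j,r}\tanh(y_{j,r})\big].$$
The integrand is at least $c_1h(w_j)h_{j,r}$, for an absolute constant $c_1>0$. Hence
$$\sum_{j\in\mathcal J}T_j\ge c_1\sum_{r=0}^K\big(|\mathcal J|h_0^2-|\hat{\mathbb E}\Phi_r|/c_0\big).$$
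Suppose that the average of $|\hat{\mathbb E}\Phi_r|$ over $r$ is at least $c_0|\mathcal J|h_0^2/2$. Then $\mathbb E_\Phi J(\Phi)\ge cd\ge ckd/N$, because $N>k$, and we are done. Otherwise,
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}T_j\ge c\,(K+1).\tag{5.4}$$

*4. The rank.* For $j\in\mathcal J$, let $A^j$ be the square matrix with elements
$$A^j_{(r,p),(r',q)}\equiv\hat{\mathbb E}\big[\operatorname{sech}^2(w_j)\tanh(y_{j,r})\,\chi_p\cdot y_{j,r'}\,\overline{\chi_q}\big].$$
Each node contributes a matrix of rank at most one, and $\operatorname{trace}(A^j)=M^2T_j$. The Cauchy–Schwarz inequality for the singular values gives
$$\|A^j\|_F^2\ge M^4T_j^2/N.$$
By Bessel's inequality in the index $r'$, the elements with $p=q$ contribute at most $(K+1)M^2$ to $\|A^j\|_F^2$.

The coordinate $x_j$, $j=4s$, occurs in only one summand of $\Phi_{r,p,q,\zeta}$. Thus $g(\Phi_{r,p,q,\zeta})$ contains, at distinct positions, the numbers
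$$c_0\operatorname{Re}\big(\zeta A^j_{(r,p+s),(r',q+s)}\big),\qquad j=4s\in\mathcal J,\quad0\le r'\le K.$$
The shift by $s$ permutes the pairs $p\ne q$, of which there are fewer than $M^4$. The average of $\|g\|^2$ over the first family is therefore at least
$$\frac{c_0^2}2\sum_{j\in\mathcal J}\Big(\frac{T_j^2}{(K+1)N}-\frac1{M^2}\Big)\ \ge\ c\,|\mathcal J|\Big(\frac{K+1}N-\frac C{M^2}\Big),$$
where we used (5.4) and the Cauchy–Schwarz inequality. Now $K+1\ge k/8$ and $M\ge d/5$. If $N\le ckd^2$ with $c$ small enough, the right side is at least a constant multiple of $kd/N$. ∎

## 6. Conclusion and discussion

For well-conditioned log-concave targets, full-rank variational inference with fixed draws produces accurate marginals from order $d^{3/2}$ draws. No rule with positive weights that is chosen in advance does so with fewer. With blocks of size $k$, the threshold is $k\sqrt d$. It is set by a bias, which arises because the amount of overfitting to the nodes can vary with the location of the Gaussian.

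Our bounds are sharp in $d$, $k$ and $N$, but we do not claim that the powers of $\kappa$ are optimal. They measure the distance to the exact variational optimum, and do not address its distance to the posterior. For general rules, the lower bound concerns the expected error. It leaves open whether nodes adapted to the target, or a correction applied after the optimization, can bring the full-rank sampling amount down to order $d$.

## References

1. N. S. Bakhvalov, *On the approximate calculation of multiple integrals*, J. Complexity, 31 (2015). Russian original, 1959.
2. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
3. O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res., 2 (2002).
4. A. Buchholz, F. Wenzel, and S. Mandt, *Quasi-Monte Carlo variational inference*, ICML, 2018.
5. J. Burroni, J. Domke, and D. Sheldon, *Sample average approximation for black-box VI*, arXiv:2304.06803, 2023.
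6. J. Domke, *Provable smoothness guarantees for black-box variational inference*, ICML, 2020.
7. J. Domke, G. Garrigos, and R. Gower, *Provable convergence guarantees for black-box variational inference*, NeurIPS, 2023.
8. R. Giordano, M. Ingram, and T. Broderick, *Black box variational inference with a deterministic objective: Faster, more accurate, and even more black box*, J. Mach. Learn. Res., 25 (2024).
9. A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral, *Lower bounds for the error of quadrature formulas for Hilbert spaces*, J. Complexity, 65 (2021).
10. S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
11. K. Kim, Y.-A. Ma, T. Campbell, and J. R. Gardner, *Nearly dimension-independent convergence of mean-field black-box variational inference*, NeurIPS, 2025.
12. M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., 22 (1934).
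13. J. Ko, K. Kim, W. C. Kim, and J. R. Gardner, *Provably scalable black-box variational inference with structured variational families*, arXiv:2401.10989, 2024.
14. A. Kucukelbir, D. Tran, R. Ranganath, A. Gelman, and D. M. Blei, *Automatic differentiation variational inference*, J. Mach. Learn. Res., 18 (2017).
15. L.-F. Lee, *Asymptotic bias in simulated maximum likelihood estimation of discrete choice models*, Econometric Theory, 11 (1995).
16. W.-K. Mak, D. P. Morton, and R. K. Wood, *Monte Carlo bounding techniques for determining solution quality in stochastic programs*, Oper. Res. Lett., 24 (1999).
17. E. Mammen, *Asymptotics with increasing dimension for robust regression with applications to the bootstrap*, Ann. Statist., 17 (1989).
18. A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming*, 3rd ed., SIAM, 2021.
19. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
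20. L. R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory, 20 (1974).
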